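# Limits of extrapolation for the randomized extended Kaczmarz method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Li found the exact mean error of the randomized extended Kaczmarz (REK) method along each right singular vector. By their formula, a suitable combination of the iterates has no bias. We study how much of this gain survives in mean square when the iterates of one run are combined with deterministic weights.

For each fixed $q$, we construct $n\times n$ systems with unit rows and columns, condition number $\kappa$ and $q$ small singular values. From the usual initial guess, the best weights need $\Theta(n\kappa^{2-2/(4q-1)})$ iterations on these systems to reach a small fixed tolerance. For $q=1$ this is $n\kappa^{4/3}$, whereas $O(n\kappa^{2/3})$ iterations suffice if the plain randomized Kaczmarz method is extrapolated instead. With many small singular values, and $n$ large relative to $\kappa$, we construct systems whose optimal count is $\Theta(n\kappa^2/\ln\kappa)$. For them we find the exact exponent of the optimal error over an explicit range of iterations. The matching upper bounds use explicit weights built from spectral information. They cover inconsistent and rank-deficient systems under a leverage condition, with a spectral gap in the first case.

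## 1. Introduction

Consider the linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$
and let $x_\star=A^\dagger b$. The Kaczmarz method [1] treats (1) by enforcing one equation at a time. For consistent systems, its randomized version (RK) converges linearly in mean square [2].

For inconsistent systems, RK only reaches a neighborhood of $x_\star$ [3]. The REK method of Zouzias and Freris [4] repairs this with an auxiliary sequence $z_k$, and Du [5] sharpened its analysis. These bounds concern the last iterate. They need at least of order $1/\lambda$ iterations, where $\lambda=\sigma_r^2/\|A\|_F^2$ and $\sigma_r$ is the smallest nonzero singular value.

Jiao, Jin and Lu [6] and Steinerberger [7] showed that RK acts at different speeds in different singular directions. Zhang and Li [8, Theorem 2] obtained the REK counterpart. If $v$ is a right singular vector with singular value $\sigma$, and $\mu=\sigma^2/\|A\|_F^2$, then
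$$\mathbb E\langle x_k-x_\star,v\rangle=(1-\mu)^k\Big(\langle x_0-x_\star,v\rangle-\frac{k}{\|A\|_F^2}\langle A^Tz_0,v\rangle\Big). \tag{2}$$
In their experiment, $A$ has one tiny singular value and the error lines up with its singular vector. Both findings invite us to replace $x_k$ by
$$\hat x=\sum_{j=0}^kc_jx_j,\qquad \sum_{j=0}^k c_j=1. \tag{3}$$
Indeed, (2) gives $\mathbb E\hat x=x_\star$ whenever $\sum_j c_jt^j$ has a double zero at $1-\mu$ for every nonzero $\sigma$.

Such combinations are classical for deterministic iterations [9], including the cyclic Kaczmarz method [10]. For RK, tail averaging is analyzed in [11]. The closest work we know is that of Scieur, d'Aspremont and Bach [12], who bound the error of stochastic extrapolation from above through a regularized Chebyshev problem. A constrained form of that problem is studied in [13]. We know of no earlier matching bounds for (3) for a randomized Kaczmarz method.

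In this paper we prove such bounds in two settings.

- With $q$ small singular values of comparable size, separated from the rest, extrapolation gains a power of $\kappa$ in the worst case over our class (Theorems 4 and 5). The factor $k$ in (2) makes each small singular value count twice.
- Without a gap, the worst-case gain is only logarithmic (Theorems 7 and 8).

The lower bounds hold on explicit systems, for all deterministic weights, even weights that depend on $A$ and $b$. The upper bounds are useful when the parameter $\delta$ of Section 2 is small. Methods that alter the iteration, by restarts or momentum [14], are outside our scope.

Two ideas are borrowed. Logarithmic limits to extrapolation, and complex analysis as a tool for bias–variance lower bounds, appear in statistics [15, 16]. The parameter $\nu$ below, and potentials that mix two norms, come from the analysis of accelerated stochastic methods [17, 18].

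Section 2 fixes the notation, Section 3 contains the results and proofs, and Section 4 evaluates them on an example.

## 2. Notations and preliminaries

We write $A^{(i)}$ and $A_{(j)}$ for the rows and columns of $A$, $\mathcal R(A)$ for its range, $r$ for its rank, and $\kappa=\sigma_1/\sigma_r$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_M^2=x^TMx$. The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$, which is absolute unless stated otherwise. Put
$$H=A^TA/\|A\|_F^2,\qquad W=I-H,\qquad \rho=1-\lambda,\qquad s=k\lambda .$$
We regard $H$ and $W$ as operators on $\mathcal R(A^T)$, where $H$ is invertible. The letters $t$ and $\mu$ are always related by $t=1-\mu$.

Let $\nu$ be any number such that, for all $i$ and $j$,
$$\|A\|_F^2\|A^{(i)}A^\dagger\|^2\le\nu\|A^{(i)}\|^2,\qquad \|A\|_F^2\|A^\dagger A_{(j)}\|^2\le\nu\|A_{(j)}\|^2,$$
and set $\delta=\nu\lambda$. Summing over $i$ gives $\nu\ge r\ge1$. For an $n\times n$ matrix with unit rows and columns we take $\nu=n$, so that $\delta=\sigma_r^2$.

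We use the form of the method studied in [5, 8].

**Algorithm 1 (REK).** Take $x_0\in\mathcal R(A^T)$ and $z_0\in b+\mathcal R(A)$. For $k=1,2,\dots$, independently draw $j$ with probability $\|A_{(j)}\|^2/\|A\|_F^2$ and $i$ with probability $\|A^{(i)}\|^2/\|A\|_F^2$, and set
$$z_k=z_{k-1}-\frac{A_{(j)}^Tz_{k-1}}{\|A_{(j)}\|^2}A_{(j)},\qquad x_k=x_{k-1}-\frac{A^{(i)}x_{k-1}-b^{(i)}+z_k^{(i)}}{\|A^{(i)}\|^2}(A^{(i)})^T .$$

The *standard start* is $x_0=0$, $z_0=b$. On a consistent system, $z_0=0$ gives RK. Define
$$e_j=x_j-x_\star,\quad y_j=-A^\dagger z_j,\quad d_j=e_{j-1}-y_j,\quad R^2=\|e_0\|^2+\|y_0\|^2+\nu\|y_0\|_H^2 .$$
The standard start has $e_0=y_0=-x_\star$.

Let $\hat a_j$ and $\hat b_j$ be the normalized row and column drawn at step $j$, both written as column vectors. Put $P_j=\hat a_j\hat a_j^T$ and $K_j=A^\dagger\hat b_j\hat b_j^TA$. Since $b-z_j=A(x_\star+y_j)$, Algorithm 1 reads
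$$y_j=y_{j-1}-K_jy_{j-1},\qquad e_j=e_{j-1}-P_jd_j .$$
The sampling rule gives $\mathbb EP_j=\mathbb EK_j=H$ and, for fixed $x\in\mathcal R(A^T)$,
$$\begin{aligned}\mathbb E\|P_jx\|^2&=\|x\|_H^2,&\mathbb E\|P_jx\|_{H^{-1}}^2&\le\nu\|x\|_H^2,\\ \mathbb E\|K_jx\|_H^2&=\|Hx\|^2,&\mathbb E\|K_jx\|^2&\le\nu\|Hx\|^2.\end{aligned}\tag{4}$$
The sampling noises are $\zeta_j=(H-K_j)y_{j-1}$ and $\xi_j=(H-P_j)d_j$. In the order $\zeta_1,\xi_1,\zeta_2,\xi_2,\dots$ they are martingale differences.

*Weights* are deterministic real numbers as in (3). We attach to them the polynomials
$$p(t)=\sum_ic_it^i,\qquad g(t)=p(t)+\mu tp'(t),$$
$$p_j(t)=\sum_{i\ge j}c_it^{i-j},\qquad \tilde p_j(t)=\sum_{i\ge j}(i-j+1)c_it^{i-j}.$$

Finally, for $0<\beta\le1$, let $B(\beta)$ be the symmetric $2\times2$ matrix with eigenvalue $\sqrt\beta$ on $v=(1,-1)^T/\sqrt2$ and eigenvalue $\sqrt{2-\beta}$ on $v'=(1,1)^T/\sqrt2$. Its rows and columns have norm one.

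## 3. Convergence analysis

We begin with three lemmas. The first is the mean square version of (2).

**Lemma 1.** For any real $c_0,\dots,c_k$ and any unit eigenvector $v$ of $H$ with eigenvalue $\mu$,
$$\begin{aligned}\mathbb E\Big\langle\sum_jc_je_j,v\Big\rangle^2={}&\big(p(t)\langle e_0,v\rangle+\mu tp'(t)\langle y_0,v\rangle\big)^2\\&+\sum_{j\ge1}p_j(t)^2\,\mathbb E\langle\xi_j,v\rangle^2+\mu^2\sum_{j\ge1}\tilde p_j(t)^2\,\mathbb E\langle\zeta_j,v\rangle^2 .\end{aligned}\tag{5}$$
Moreover, for any $k_0\ge0$, with maxima taken over the eigenvalues of $H$,
$$\begin{aligned}\mathbb E\Big\|\sum_jc_je_{k_0+j}\Big\|^2\le{}&\mathbb E\|p(W)e_{k_0}+HWp'(W)y_{k_0}\|^2+\nu\sum_{j\ge1}\max_\mu\big[\mu p_j(t)^2\big]\,\mathbb E\|d_{k_0+j}\|_H^2\\&+\nu\sum_{j\ge1}\max_\mu\big[\mu^2\tilde p_j(t)^2\big]\,\mathbb E\|Hy_{k_0+j-1}\|^2 .\end{aligned}\tag{6}$$

*Proof.* We have $y_j=Wy_{j-1}+\zeta_j$ and $e_j=We_{j-1}+Hy_j+\xi_j$. By induction,
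$$e_i=W^ie_0+iHW^iy_0+\sum_{j=1}^iW^{i-j}\big(\xi_j+(i-j+1)H\zeta_j\big). \tag{7}$$
Martingale differences are orthogonal, which gives (5). For (6), apply (5) conditionally on the first $k_0$ steps and sum over an eigenbasis. Then bound each conditional variance by the corresponding second moment, and use the two inequalities in (4). ∎

**Lemma 2.** For every $j$, the quantities $\mathbb E\|e_j\|^2$, $\mathbb E\|y_j\|^2$ and $j\,\mathbb E\|y_j\|_H^2$ are at most $R^2$, and
$$\mathbb E\|Hy_j\|^2=\mathbb E\|y_j\|_H^2-\mathbb E\|y_{j+1}\|_H^2. \tag{8}$$
If $4\delta(2+s)\le1$, then also
$$\sum_{j=1}^k\rho^{-2j}\big(\mathbb E\|d_j\|_H^2+\mathbb E\|y_j\|_H^2\big)\lesssim(2+s)^3R^2. \tag{9}$$

*Proof.* Put $U_j=\mathbb E\|y_j\|^2+\nu\mathbb E\|y_j\|_H^2$. Expanding squares and using (4) gives (8) and
$$U_{j+1}\le U_j-2\mathbb E\|y_j\|_H^2,\qquad \mathbb E\|e_j\|^2=\mathbb E\|e_{j-1}\|^2-\mathbb E\|e_{j-1}\|_H^2+\mathbb E\|y_j\|_H^2. \tag{10}$$
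Hence $\sum_j\mathbb E\|y_j\|_H^2\le U_0/2$. The terms of this sum are nonincreasing by (8), so the first assertions follow.

For (9), let $\tau=1/(2+s)\ge4\delta$ and $\eta=1-\lambda(2-\tau)/(1+\tau)$. Then $\eta\le\rho^2(1+4\lambda\tau)$, so $\rho^{-2j}\le e^4\eta^{-j}$ for $j\le k$. Since $\lambda U_j\le(1+\tau)\mathbb E\|y_j\|_H^2$, (10) gives $U_{j+1}\le\eta U_j-\tau\mathbb E\|y_j\|_H^2$. Therefore
$$\sum_j\eta^{-j}\mathbb E\|y_j\|_H^2\le R^2/\tau .$$

Next put $V_j=\lambda\mathbb E\|e_j\|_{H^{-1}}^2+\tau\mathbb E\|e_j\|^2\le(1+\tau)\mathbb E\|e_j\|^2$. By (4),
$$\mathbb E\|e_j\|_{H^{-1}}^2\le\mathbb E\big[\|e_{j-1}\|_{H^{-1}}^2-2\langle e_{j-1},d_j\rangle+\nu\|d_j\|_H^2\big].$$
Combine this with (10) and the elementary inequalities
$$2\langle e_{j-1},d_j\rangle\ge(2-\tau)\|e_{j-1}\|^2-\|y_j\|^2/\tau,\qquad \|e_{j-1}\|_H^2\ge\tfrac12\|d_j\|_H^2-\|y_j\|_H^2 .$$
The result is
$$V_j\le\eta V_{j-1}-\frac\tau4\mathbb E\|d_j\|_H^2+\frac2\tau\mathbb E\|y_j\|_H^2 .$$
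Multiplying by $\eta^{-j}$ and summing proves (9). ∎

**Lemma 3.** Let $n\ge4$, and let $A$ be an invertible block diagonal $n\times n$ matrix with unit rows and columns. Suppose one block is $B(\beta)$, with vectors $v,v'$, and put $\mu=\beta/n$. Then
$$\mathbb E\langle\xi_j,v\rangle^2\ge\frac{n\mu^2}4\mathbb E\langle d_j,v\rangle^2,\qquad \mathbb E\langle\zeta_j,v\rangle^2\ge\max\Big\{\frac{n\mu^2}4\mathbb E\langle y_{j-1},v\rangle^2,\ \frac1{2n}\mathbb E\langle y_{j-1},v'\rangle^2\Big\}.$$

*Proof.* Fix $x$. Each of $\langle P_jx,v\rangle$ and $\langle K_jx,v\rangle$ has mean $\mu\langle x,v\rangle$ and vanishes outside an event of probability $2/n$. By Cauchy–Schwarz, its variance is at least $(n/2-1)\mu^2\langle x,v\rangle^2$.

For the two columns of the block, $\langle K_jx,v\rangle$ equals $\frac12\big(\beta\langle x,v\rangle\pm(2-\beta)\langle x,v'\rangle\big)$. Each column has probability $1/n$, so the variance is also at least $\langle x,v'\rangle^2/(2n)$. Apply these bounds conditionally, with $x=d_j$ or $x=y_{j-1}$. ∎

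The first two theorems concern matrices with a few small singular values.

**Theorem 4.** Let $q\ge1$, $n\ge2q+2$ and $0<\delta\le1/q$. Put
$$A=\operatorname{diag}\big(B(\delta),B(2\delta),\dots,B(q\delta),I_{n-2q}\big),\qquad x_\star=\sum_{l=1}^q(v_l+v_l'),\qquad b=Ax_\star,$$
where $v_l,v_l'$ belong to the $l$th block. From the standard start, for every $k\ge1$ with $s\le1/2$ and all weights,
$$\mathbb E\|\hat x-x_\star\|^2\gtrsim\min\Big\{1,\frac{\delta}{s^{4q-1}}\Big\}\|x_\star\|^2 .$$
The implied constant depends only on $q$.

*Proof.* Write $\varepsilon=\mathbb E\|\hat x-x_\star\|^2$ and $t_l=1-l\lambda$, where $\lambda=\delta/n$.

We first bound the noise from below. For $j\le n$, Jensen's inequality gives $\mathbb E\langle y_{j-1},v_l'\rangle^2\ge(1-2/n)^{2n}\ge2^{-8}$. Thus $\mathbb E\langle\zeta_j,v_l\rangle^2\gtrsim1/n$ by Lemma 3.

By (7), for $i\le j\le k$ the coefficient of $\langle\zeta_i,v_1\rangle$ in $\langle d_j,v_1\rangle$ is $-\rho^{j-i-1}(1-(j-i+1)\lambda)$. Its modulus is at least $1/4$, because $s\le1/2$. By orthogonality, $\mathbb E\langle d_j,v_1\rangle^2\gtrsim1$ for $n/2\le j\le k$. Lemma 3 then gives $\mathbb E\langle\xi_j,v_1\rangle^2\gtrsim n\lambda^2$ for these $j$.

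Inserting these estimates in (5), we obtain, for $1\le l\le q$,
$$g(t_l)^2\le\varepsilon,\qquad \frac{\lambda^2}n\sum_{j=1}^n\tilde p_j(t_l)^2\lesssim\varepsilon,\qquad n\lambda^2\sum_{j\ge n/2}p_j(\rho)^2\lesssim\varepsilon. \tag{11}$$
In particular, some integer $J\in[n/2,n]$ satisfies $\lambda|\tilde p_J(t_l)|\lesssim\sqrt\varepsilon$ for all $l$. Define
$$f(t)=1-\sum_{i\ge J}c_i\big(1-t^{i-J+1}\big),$$
so that $f(1)=1$ and $f'=\tilde p_J$.

The identity $\mu^2\sum_{l=1}^ilt^{l-1}=1-(1+i\mu)t^i$ gives
$$\mu^2\sum_{j\ge1}\tilde p_j=1-g,\qquad \mu^2\sum_{j\ge J}\tilde p_j=1-f-\mu tf'.$$
Subtracting, $f=g-\mu t\tilde p_J+\mu^2\sum_{1\le j<J}\tilde p_j$. By (11), Cauchy–Schwarz and $n\lambda\le1$,
$$|f(t_l)|+\lambda|f'(t_l)|\lesssim\sqrt\varepsilon\qquad(1\le l\le q).$$

We also have $f(t)=f(\rho)+(t-\rho)\sum_{j\ge J}p_j(\rho)t^{j-J}$. Hence, on $[t_q,1]$,
$$|f^{(2q)}(t)|\lesssim k^{2q-1}\sum_{j\ge J}|p_j(\rho)|\lesssim k^{2q-1}\sqrt{\frac{k\varepsilon}{n\lambda^2}}.$$
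Apply Hermite interpolation with remainder at the double nodes $t_1,\dots,t_q$, and evaluate at $1$. This gives
$$1=f(1)\lesssim\sqrt\varepsilon+\lambda^{2q}\max_{[t_q,1]}|f^{(2q)}|\lesssim\sqrt\varepsilon\Big(1+\sqrt{s^{4q-1}/\delta}\Big).$$
Since $\|x_\star\|^2=2q$, the theorem follows. ∎

**Theorem 5.** Let $q\ge1$ and $0<\gamma\le1$. Suppose the eigenvalues of $H$ lie in $\{\mu_1,\dots,\mu_q\}\cup[\gamma/\nu,1]$, where $\lambda\le\mu_l\le\lambda/\gamma$. For every $k\ge1$ with $s\le1/2$ there are weights, independent of $b,x_0,z_0$, such that
$$\mathbb E\|\hat x-x_\star\|^2\lesssim\min\Big\{1,\frac\delta{s^{4q-1}}\Big\}R^2. \tag{12}$$
For RK on a consistent system, there are weights such that
$$\mathbb E\|\hat x-x_\star\|^2\lesssim\Big(\frac\delta{s^{2q-1}}+\frac{\delta^2}{s^{2q+1}}\Big)\|e_0\|^2. \tag{13}$$
The implied constants depend only on $q$ and $\gamma$.

*Proof.* The choice $\hat x=x_0$ settles both claims unless $\delta$ is small and $s\ge\delta^{2/3}$. We therefore assume both, so that $k/\nu\ge\delta^{-1/3}$.

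Let $k_0=\lfloor k/(2q+2)\rfloor$ and $t_l=1-\mu_l$. Put $\ell=2$ for (12) and $\ell=1$ for (13). Take $\hat x=\sum_jc_jx_{k_0+j}$, where
$$p(t)=\frac{t+\dots+t^{k_0}}{k_0}\prod_{l=1}^q\Big(\frac{t^{k_0}-t_l^{k_0}}{1-t_l^{k_0}}\Big)^{\ell}.$$
This uses at most $k$ steps. Also $|c_j|\lesssim D/k$, where $D=s^{-\ell q}$.

Let $\Pi$ project onto the eigenspaces of $H$ whose eigenvalues are not among the $\mu_l$. Put $Y_j=\mathbb E\|\Pi y_j\|_H^2$ and $X_j=\mathbb E\|\Pi e_j\|^2$. Expand the squares, drop $\Pi$ from the second-order terms, and use (4) and Lemma 2. This gives
$$\begin{aligned}Y_j&\le Y_{j-1}-\mathbb E\|H\Pi y_{j-1}\|^2+C\lambda^2R^2,\\ X_j&\le X_{j-1}-\mathbb E\|\Pi e_{j-1}\|_H^2+Y_j+C\lambda R^2.\end{aligned}\tag{14}$$
The subtracted terms are at least $\gamma Y_{j-1}/\nu$ and $\gamma X_{j-1}/\nu$. Moreover, $Y_0\le R^2/\nu$, $X_j\le R^2$ and $e^{-\gamma k_0/(3\nu)}\lesssim\delta^2$. It follows that $Y_j\lesssim\delta^2R^2/\nu$ for $j\ge k_0/2$, and then that $X_{k_0}\lesssim\delta R^2$. Summing (14) over $k_0<j\le k$ now yields
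$$\sum_{k_0<j\le k}\mathbb E\|Hy_{j-1}\|^2\lesssim s\lambda R^2,\qquad \sum_{k_0<j\le k}\mathbb E\|d_j\|_H^2\lesssim sR^2.$$

We estimate the three terms of (6). The $\mu_l$ contribute nothing to the first, because $p(t_l)=0$ and either $p'(t_l)=0$ or $y_j\equiv0$. At the other eigenvalues, each of $|p|$, $\mu t|p'|$, $|p_j|$ and $\mu|\tilde p_j|$ is $\lesssim D/(k\mu)\lesssim D\delta/s$. So the first term is $\lesssim D^2\delta^3s^{-2}R^2$.

At the $\mu_l$ we have $|p_j|\lesssim D$ and $\mu|\tilde p_j|\lesssim sD$. Hence the two maxima in (6) are $\lesssim D^2(\lambda+\nu/k^2)$ and $\lesssim D^2$, respectively. Altogether,
$$\mathbb E\|\hat x-x_\star\|^2\lesssim s^{-2\ell q}\big(\delta s+\delta^2/s\big)R^2 .$$
For $\ell=1$ this is (13). For $\ell=2$ it gives (12) when $s^2\ge\delta$. When $s^2<\delta$, (12) holds with $\hat x=x_0$. ∎

**Remark 1.** The system of Theorem 4 satisfies Theorem 5 with $\gamma=1/q$ and $R^2\le4\|x_\star\|^2$, so the two bounds match. Here $\kappa^2=(2-\delta)/\delta$. For a sufficiently small fixed relative tolerance and $\kappa\to\infty$, the optimal number of iterations is therefore $\Theta(n\kappa^{2-2/(4q-1)})$.

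**Remark 2.** According to [8, Remark 2], formula (2) reduces to the RK formula on consistent systems. That reduction requires $z_0=0$. With the standard start, the extra term makes extrapolation polynomially more expensive. For $q=1$, REK needs order $n\kappa^{4/3}$ iterations, while (13) shows that $O(n\kappa^{2/3})$ suffice for RK.

We now drop the gap assumption. For $T,a>0$, define
$$\varphi(T,a)=\min_{0<\theta\le\pi/2}\Big(\frac T{\sin\theta}+a\theta\Big),\qquad \Lambda=\ln\frac1\delta,\qquad \Phi=2\varphi\Big(s,\frac\Lambda\pi\Big).$$
The minimizer $\theta_0$ and the minimum satisfy
$$T=a\sin\theta_0\tan\theta_0,\qquad \varphi=a(\theta_0+\tan\theta_0)\ge\max\{T,2\sqrt{Ta}\}. \tag{15}$$
We work in the range
$$\delta\le\delta_0,\qquad 1/\Lambda\le s\le\Lambda^2, \tag{16}$$
where $\delta_0$ is a sufficiently small absolute constant. In this range $9/4\le\Phi\le3\Lambda^2$ and $k\ge1/(\Lambda\delta)$.

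The function $\varphi$ is increasing in each argument, homogeneous of degree one, and $\frac\pi2$-Lipschitz in $a$. Suppose that $s/2\le T\le2s$, $|T/s-1|\lesssim1/\Phi$ and $|\pi a-\Lambda|\le18\ln\Lambda$. Then these properties give
$$|2\varphi(T,a)-\Phi|\lesssim1+\min\{1,\Phi/\Lambda\}\ln\Lambda\lesssim\ln\Phi. \tag{17}$$

The next lemma supplies the weights for the upper bound.

**Lemma 6.** Let $a\ge1$, and put
$$\omega(u)=u\sin(a\operatorname{arcsech}u),\qquad \Gamma(z)=\int_0^1e^{-zu}\omega(u)\,du,\qquad \Delta=a^2e^{-\pi a/2}.$$
For $z\ge0$ and $T>0$, with $\varphi=\varphi(T,a)$,
$$|\Gamma(z)|+(z+1/a)|\Gamma'(z)|\lesssim\Delta,\qquad \Gamma(-T)\gtrsim\Delta(1+\varphi)^{-3}e^{\varphi}.$$

*Proof.* The substitution $u=\operatorname{sech}v$ gives
$$\Gamma(z)=\frac1{2\mathrm i}\int_{\mathbb R}e^{-z\operatorname{sech}v}\operatorname{sech}^2v\,\tanh v\;e^{\mathrm iav}\,dv.$$
Move the contour to $v=x+\mathrm i(\pi/2-1/a)$, $x\in\mathbb R$. On this line,
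$$|e^{\mathrm iav}|=e^{1-\pi a/2},\qquad |\sinh v|\le\cosh x,\qquad \operatorname{Re}\cosh v\ge\sin(1/a),$$
and $J:=|\cosh v|=(\sinh^2x+\sin^2(1/a))^{1/2}$. Consequently $|e^{-z\operatorname{sech}v}|\le1$ and $|z\operatorname{sech}v\;e^{-z\operatorname{sech}v}|\lesssim aJ$. Since $\int_{\mathbb R}J^{-l}\cosh x\,dx\lesssim a^{l-1}$ for $l=2,3,4$, the first assertion follows.

For the second, let $I_l=\int_0^\infty\operatorname{sech}^lv\cos(av)\,dv$. The classical values are
$$I_1=\frac{\pi}{2\cosh(\pi a/2)},\qquad I_2=\frac{\pi a}{2\sinh(\pi a/2)},$$
and two integrations by parts give $l(l+1)I_{l+2}=(l^2+a^2)I_l$. By induction,
$$(l+1)!\,I_{l+2}\ge I_1\prod_{j=0}^l\sqrt{j^2+a^2}.$$
Expanding the exponential and integrating by parts gives
$$\Gamma(-T)=\sum_{l\ge0}\frac{T^l}{l!}\,\frac{aI_{l+2}}{l+2}.$$
All terms are positive, and the first is $\gtrsim\Delta$. By Stirling's bound, the term with index $l\ge1$ is
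$$\gtrsim\Delta\,l^{-3}\exp\int_0^lL(x)\,dx,\qquad L(x)=\ln\frac{T\sqrt{x^2+a^2}}{x^2}.$$

By (15), $L$ vanishes at $x_*=a\tan\theta_0$. Integration by parts gives
$$\int_0^{x_*}L=x_*+a\arctan(x_*/a)=\varphi .$$
If $x_*\ge1$, take $l=\lceil x_*\rceil\le1+\varphi$ and use $|L'(x)|\le2/x$. If $x_*<1$, then $\varphi<2$ and the first term suffices. ∎

**Theorem 7.** There is an absolute constant $C$ with the following property. Let $\delta\le\delta_0$, and let $n\ge\delta^{-3}$ be a multiple of $4$. There is an invertible $n\times n$ system with unit rows and columns, $\sigma_n^2=\delta$ and $\sigma_1^2=2-\delta$, for which the standard start gives
$$\mathbb E\|\hat x-x_\star\|^2\ge\Phi^{-C}e^{-\Phi}\|x_\star\|^2$$
for every $k$ satisfying (16) and all weights.

*Proof.* **Step 1: the system.** Let $N=n/4$, $\lambda=\delta/n$ and $\bar u=\delta^{-1/5}$.

- For $1\le l\le N$, put $u_l=l\bar u/N$ and $\alpha_l^2=\int_{u_l-\bar u/N}^{u_l}(1+u^2)^{-1}du$.
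- For $N<l\le2N$, put $u_l=0$ and $\alpha_l^2=1/N$.

Let $A$ have the diagonal blocks $B(\beta_l)$, where $\beta_l=n(1-\rho^{1+u_l^2})$. Note that $\delta\le\beta_l\le\delta(1+\bar u^2)\le1$. Set $x_\star=\sum_l\alpha_lv_l$ and $b=Ax_\star$. Then $1\le\|x_\star\|^2\le3$.

Write $\varepsilon=\mathbb E\|\hat x-x_\star\|^2$, $G(x)=g(\rho^{1+x})$ and $Q_j=\rho^j\tilde p_j(\rho)$. The function $G$ is entire, and $G(-1)=1$. In (5), keep the bias along every $v_l$ and the column noise along the last $N$ of them. Lemma 3 and Jensen's inequality give
$$G(0)^2+\sum_{l=1}^N\alpha_l^2G(u_l^2)^2+\frac{n\lambda^4}4\sum_{j=1}^kQ_j^2\le\varepsilon. \tag{18}$$

**Step 2: growth of $G$.** For $x\in\mathbb C$, put $w=\rho^x$, $\mu=1-\rho w$ and $f_i=(1+i\mu)w^i$. Then $f_0=1$ and $f_{-1}=\rho$. Summing the second differences $D_j=f_j-2f_{j-1}+f_{j-2}$ twice gives
$$f_i=1+i\lambda+\sum_{j=1}^i(i-j+1)D_j .$$
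Multiplying by $c_i\rho^i$ and summing, we get
$$G(x)=G(0)+\sum_{j=1}^kQ_jD_j,\qquad D_j=w^{j-2}(1+(j-2)\mu)(1-w)^2-2\mu w^{j-1}(1-w).$$
For $j=1$, the factor $w^{-1}(1-\mu)$ equals $\rho$.

Let $h=\ln(1/\rho)$, $T=(k+1)h$ and $w_+=\max\{1,|w|\}$. Both $|1-w|$ and $|\mu|$ are at most $h(1+|x|)w_+$. Hence
$$|D_j|\le h^2(3+T)(1+|x|)^3w_+^{k+1}.$$
By (18), $\sum_j|Q_j|\le2k^2\sqrt{\varepsilon/(\delta s^3)}$. Therefore
$$|G(x)|\le M(1+|x|)^3e^{T\max\{0,-\operatorname{Re}x\}},\qquad M\lesssim\Lambda^3\sqrt{\varepsilon/\delta}. \tag{19}$$

Cauchy's estimate on discs of radius $1/(1+T)$ gives $|\frac d{du}G(u^2)|\lesssim\Lambda^2M\bar u^7$ on $[0,\bar u]$. So $G(u^2)$ varies by $\lesssim\Lambda^2M\bar u^8/N\lesssim\sqrt\varepsilon$ on each grid interval. With (18) and Cauchy–Schwarz, this shows that
$$\int_0^{\bar u}\frac{|G(u^2)|}{1+u^2}\,du\lesssim\sqrt\varepsilon. \tag{20}$$

**Step 3: a contour integral.** Take $a=(\Lambda+18\ln\Lambda)/\pi$, and let $\theta_0$ be given by (15). Put $\psi_0^2=T/a=\sec\theta_0-\cos\theta_0$. Then $\psi_0^{-2}\le\Lambda^2$ and $\sec\theta_0\le1+T/a\le\Phi$. On the strip $0\le\operatorname{Re}\theta\le\pi/2$, define
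$$X(\theta)=\frac{\cos\theta-\sec\theta}{\psi_0^2},\qquad \Psi(\theta)=G(X(\theta))\,e^{-a(\theta+\tan\theta)}\Big(\frac{\cos\theta}{(1+\cos\theta)^2}\Big)^5 .$$

In the strip we have $\operatorname{Re}\cos\theta\ge0$, $\operatorname{Re}\tan\theta\ge0$ and $|\sec\theta-\tan\theta|=|\tan(\pi/4-\theta/2)|\le1$. Set $\chi=|\cos\theta|+|\sec\theta|$. Then the last factor of $\Psi$ has modulus at most $\chi^{-5}$, and
$$1+|X|\lesssim\Lambda^2\chi,\qquad T\max\{0,-\operatorname{Re}X\}\le a(1+\operatorname{Re}\tan\theta).$$
By (19), $\chi^2|\Psi|$ is bounded. So $\Psi$ extends continuously to $\theta=\pi/2$ and vanishes at infinity.

Since $X(\theta_0)=-1$, Cauchy's formula gives
$$\Phi^{-5}e^{-\varphi(T,a)}\lesssim|\Psi(\theta_0)|\le\frac1{2\pi}\int|\Psi(\theta)|\,\frac{2\theta_0}{|\theta^2-\theta_0^2|}\,|d\theta|, \tag{21}$$
where the integral runs over both edges of the strip.

On the right edge, $X$ and $\tan\theta$ are purely imaginary. Thus
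$$|\Psi|\lesssim M\Lambda^6e^{-\pi a/2}\chi^{-2}\lesssim\sqrt\varepsilon\,\chi^{-2}.$$
The kernel there is at most $\sec\theta_0$, so this edge contributes $\lesssim\Phi\sqrt\varepsilon$.

On the left edge, $\theta=\mathrm iv$ and the exponential factor has modulus one. Here $X=u^2$, where $u=\psi(v)/\psi_0$ and $\psi(v)=\sinh v/\sqrt{\cosh v}$. We have
$$\psi'\ge\tfrac12,\qquad \psi^2\le v^2\cosh v,\qquad \tfrac2\pi\theta_0\le\psi_0\le\theta_0\sqrt{\sec\theta_0}.$$
These inequalities imply
$$\frac{\theta_0\,dv}{(v^2+\theta_0^2)\cosh v}\le\pi\sec\theta_0\,\frac{du}{1+u^2}.$$
The remaining weight satisfies $\chi^{-5}\cosh v\le\chi^{-4}\lesssim\min\{1,\Lambda^8(1+u^2)^{-4}\}$. By (19) and (20), the left edge contributes
$$\lesssim\Phi\big(\sqrt\varepsilon+\Lambda^8M\bar u^{-3}\big)\lesssim\Phi\sqrt\varepsilon .$$

Hence (21) gives $\varepsilon\gtrsim\Phi^{-12}e^{-2\varphi(T,a)}$, and (17) completes the proof. ∎

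**Theorem 8.** There is an absolute constant $C$ with the following property. Let $A$ be any nonzero matrix, and suppose that (16) holds. Then there are weights, depending only on $k$, $\lambda$ and $\nu$, such that for all $b$ and all admissible $x_0,z_0$,
$$\mathbb E\|\hat x-x_\star\|^2\le\Phi^Ce^{-\Phi}R^2 .$$

*Proof.* Put
$$k_0=\lceil k/\Phi\rceil,\qquad k'=k-k_0\ge k/2,\qquad T=k'\ln(1/\rho),\qquad a=(\Lambda-10\ln\Lambda)/\pi .$$
Use the notation of Lemma 6, and note that $\Delta^2\ge\delta\Lambda^{10}$. Take $\hat x=\sum_{j=1}^{k'}c_jx_{k_0+j}$ with
$$c_j=\frac{\omega_j\rho^{-j}}Z,\qquad \omega_j=\int_{(j-1)/k'}^{j/k'}\omega(u)\,du,\qquad Z=\sum_j\omega_j\rho^{-j}.$$

Since $|\omega|\le1$, the difference between $\sum_j\omega_jf(j/k')$ and $\int_0^1\omega f$ is at most the total variation of $f$ divided by $k'$. In particular, $|Z-\Gamma(-T)|\le e^T/k'\le2\Lambda\delta e^{\varphi}$. Lemma 6 then gives
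$$Z\gtrsim\Delta\Phi^{-3}e^\varphi. \tag{22}$$

For $0<t\le\rho$, write $t=\rho e^{-z/k'}$ with $z\ge0$. Then $\mu\le(T+z)/k'$. Applying the same comparison to $e^{-zu}$ and $ue^{-zu}$ gives
$$Z\big(|p(t)|+\mu t|p'(t)|\big)\lesssim|\Gamma(z)|+(T+z)|\Gamma'(z)|+\frac{1+T}{k'}\lesssim\Phi^2\Delta,$$
where we used $Ta\lesssim\Phi^2$. By (22) and Lemma 2, the first term of (6) is $\lesssim\Phi^{10}e^{-2\varphi}R^2$.

For the other two terms, $|\omega_j|\le1/k'$ implies
$$Z\rho^j|p_j(t)|\le\min\Big\{1,\frac1{k'(\mu-\lambda)}\Big\},\qquad Z\rho^j|\tilde p_j(t)|\le\min\Big\{k',\frac1{k'(\mu-\lambda)^2}\Big\}.$$
So the two maxima in (6) are at most $Z^{-2}\rho^{-2j}(\lambda+1/k')$ and $Z^{-2}\rho^{-2j}(1+s)^2$. By (8), summation by parts and Lemma 2,
$$\sum_{j=1}^{k'}\rho^{-2j}\mathbb E\|Hy_{k_0+j-1}\|^2\lesssim\Big(\frac1{k_0}+\lambda(2+s)^3\Big)R^2\lesssim\lambda\Lambda^6R^2.$$
Together with (9), this bounds the last two terms of (6) by a constant times
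$$Z^{-2}\delta\Lambda^{10}R^2\lesssim\Phi^6e^{-2\varphi}R^2 .$$
Now (17) completes the proof. ∎

**Remark 3.** On the system of Theorem 7 we have $R^2\le4\|x_\star\|^2$. Throughout (16), the optimal relative mean square error is therefore $\exp(-\Phi+O(\ln\Phi))$, where
$$e^{-\Phi}=\max_{0<\theta\le\pi/2}\ \delta^{2\theta/\pi}\,e^{-2k\lambda/\sin\theta}.$$
If $s=o(\Lambda)$, then $\Phi\sim4\sqrt{s\Lambda/\pi}$. Also, the optimal error is nonincreasing in $k$. So when $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(\Lambda)$, the least number of iterations that reaches relative mean square error $\varepsilon$ is
$$k=\Big(\frac\pi{16}+o(1)\Big)\frac{\ln^2(1/\varepsilon)}{\lambda\ln(1/\delta)} .$$
For a sufficiently small fixed $\varepsilon$ and $\kappa\to\infty$, it is $\Theta(n\kappa^2/\ln\kappa)$.

Methods such as reduced rank and minimal polynomial extrapolation compute their weights from the run. In high dimension, with a fixed number of stored iterates, the lower bound covers them too.

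**Corollary 9.** Fix $\delta\le\delta_0$ and $0=T_0<T_1<\dots<T_L$ with $1/\Lambda<T_L<\Lambda^2$. On the system of Theorem 7, with the standard start, let $k_i=\lfloor T_i/\lambda\rfloor$ and $k=k_L$. As $n\to\infty$, with probability tending to one, every $x$ in the affine hull of $x_{k_0},\dots,x_{k_L}$ satisfies
$$\|x-x_\star\|^2\ge\tfrac12\Phi^{-C}e^{-\Phi}\|x_\star\|^2 .$$

*Proof.* Let $S$ be the Gram matrix of $e_{k_0},\dots,e_{k_L}$. By Theorem 7, it suffices to show that $S\succeq\frac12\mathbb ES$ with probability tending to one.

Inequality (18) holds for arbitrary real coefficients $c$, with $\varepsilon$ replaced by $c^T(\mathbb ES)c$. As $n\to\infty$, the sum of its first and last terms converges to the quadratic form
$$\Big(\sum_ic_i(1+T_i)e^{-T_i}\Big)^2+\frac\delta4\int_0^{T_L}\Big(\sum_ic_ie^{-T_i}\max\{T_i-u,0\}\Big)^2du .$$
This form is positive definite. Hence the smallest eigenvalue of $\mathbb ES$ stays bounded away from zero.

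It remains to show that $S$ concentrates. A column step does not increase the norm of any block of $Ay_j$, so the $l$th block of $y_j$ has squared norm at most $\alpha_l^2$. The sum $e_j=(I-P_j)e_{j-1}+P_jy_j$ is orthogonal. Hence the $l$th block of $e_j$ has squared norm at most $\alpha_l^2(1+N_l)$, where $N_l$ counts the rows drawn from that block up to time $k$.

Here $\alpha_l^2=O(1/n)$ and $k=O(n)$, and $N_l$ is binomial with bounded mean. Resampling one of the $2k$ indices affects at most two blocks, so it changes each entry of $S$ by $O(n^{-2})$ in mean square. The Efron–Stein inequality bounds the variance of an entry by half the sum of these mean square changes, which is $O(1/n)$. Thus $S-\mathbb ES\to0$ in probability. ∎

## 4. Numerical example

The test matrix in [8] has two nearly parallel rows and one singular value of about $10^{-4}$. Its other 999 singular values are of order one. The matrix
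$$A=\operatorname{diag}\big(B(10^{-8}),I_{998}\big)$$
of Theorem 4 has the same features, with $n=1000$, $\delta=10^{-8}$ and $\lambda=10^{-11}$. Appending zero rows with nonzero right-hand sides, as in [8], makes the system inconsistent and leaves the iterates $x_k$ unchanged.

The table lists the iteration counts for the solution $x_\star$ of Theorem 4. The values are evaluated from the results above, not simulated. The last three rows refer to a small fixed mean square tolerance and omit constant factors.

| Task | Iterations | Value |
|---|---|---|
| Zero mean error for REK, by (2) | at most $6$ | $6$ |
| RK with the weights of Theorem 5 | $O(n\delta^{-1/3})$ | $5\times10^5$ |
| REK with the best weights | $\Theta(n\delta^{-2/3})$ | $2\times10^8$ |
| REK, last iterate, by (2) | $\Omega(n\delta^{-1})$ | $10^{11}$ |

The first row holds because $A$ has only three distinct singular values. The gap between the first and third rows is due to the sampling noise, which the mean formula (2) does not capture.
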